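# Minimax Wavelet Density Estimation for a GARCH-type Model with Innovation Noise under Four Dependence Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ terms of a stationary sequence $S_i=\sigma_i^2Z_i$, where $Z_i$ is a product of $\nu$ independent uniform variables and is independent of $\sigma_i^2$ and of the past. The density of $\sigma_i^2$ lies in a Besov ball $B^s_{2,\infty}(M)$ on $[0,1]$. We ask how much dependence the observed sequence can carry before the minimax mean integrated squared error exceeds its i.i.d. order. For strong mixing, $\beta$-mixing and pairwise positive quadrant dependence, with coefficients or covariances bounded by $C_0m^{-a}$, we find the minimax rate for every $a>0$. The critical exponent is below one in the two mixing cases and equals $(2\nu+3)/(2\nu+1)$ under quadrant dependence. For $\rho$-mixing with $\rho_m\le r_m\downarrow0$, the i.i.d. rate holds if and only if $r_m=O(1/\ln m)$.

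**Keywords.** GARCH models, innovations, long-range dependence, minimax rate, wavelets.

**MSC:** 62G07, 62G20, 62M10.

## 1 Introduction

Let $(\sigma_i^2,Z_i)_{i\in\mathbb Z}$ be strictly stationary, and set
$$S_i=\sigma_i^2Z_i,\qquad i\in\mathbb Z. \tag{1}$$
The noise $Z_i$ has the law of a product of $\nu\ge1$ independent uniform variables on $[0,1]$. The volatility $\sigma_i^2$ has an unknown density $f$ on $[0,1]$, which we estimate from $S_1,\dots,S_n$ under the mean integrated squared error (MISE). For i.i.d. data and smoothness $s$, the minimax rate is
$$\varphi_n=n^{-2s/(2s+2\nu+1)}.$$

Building on [3], Chesneau and Doosti [4] study a linear wavelet estimator when $(S_i)$ is strong mixing, $\beta$-mixing, pairwise positive quadrant dependent (PPQD) or $\rho$-mixing. With boundedness conditions on the densities, they obtain $\varphi_n$ when, respectively, $\sum m^q\alpha_m^q$ (for some $q\in(0,1)$), $\sum\beta_m$, $\sum m^3\mathrm{Cov}(S_0,S_m)$ or $\sum\rho_m$ converges. They only assume that $Z_i$ is independent of $\sigma_i^2$. In a GARCH or stochastic volatility model, however, $Z_i$ is an *innovation*: it is also independent of the past. Once this is used, how slowly may the dependence of the observed series decay at no cost?

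It is known that noise can absorb some dependence. Comte, Dedecker and Taupin [6] use the innovation property to reduce the covariance terms in the estimation of the density of $\ln\sigma_i^2$. They reach i.i.d. rates under summability conditions on the coefficients of the *pair* formed by the observation and the volatility. Kulik [12] shows that moderate long memory in a linear process leaves deconvolution rates unchanged. Related bounds for multiplicative noise appear in [2] and [18], and Deb and Mukherjee [7] obtain i.i.d. rates for rich empirical processes under non-summable $\beta$-mixing. These works do not identify the critical decay in model (1).

We do so for the four structures of [4], with innovation noise and dependence conditions on $(S_i)$ alone.

| Structure | Condition on $(S_i)$ | The minimax MISE is of order $\varphi_n$ if and only if |
|---|---|---|
| strong or $\beta$-mixing | coefficients $\le C_0m^{-a}$ | $a\ge\max\left\{\frac{2s}{2s+2\nu+1},\frac{2s+1}{2s+4\nu+1}\right\}$ |
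| PPQD | $\mathrm{Cov}(S_0,S_m)\le C_0m^{-a}$ | $a\ge\frac{2\nu+3}{2\nu+1}$ |
| $\rho$-mixing | $\rho_m\le r_m\downarrow0$ | $r_m=O(1/\ln m)$ |

In the first two rows we also find the exact rate below the threshold. Under slow strong or $\beta$-mixing, the linear estimator is polynomially suboptimal, and a median of five linear estimators is optimal.

The main difficulty is that a condition on $(S_i)$ says little about $(\sigma_i^2)$, because the noise may mask its dependence. For PPQD and $\rho$-mixing we overcome this by an induction on the resolution level, which uses the positivity of the unobserved volatility histogram.

Section 2 states the assumptions and Section 3 describes the wavelet basis. Section 4 contains the estimators and a general result. Section 5 treats the four structures, and Section 6 contains the proofs.

## 2 Assumptions

Except in Proposition 5.5, we assume the innovation property used in [6]:

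**(I)** For every $i$, $Z_i$ is independent of $\mathcal G_i=\sigma(\sigma_l^2,\ l\le i;\ Z_l,\ l<i)$.

It holds when $\sigma_i^2$ is a function of past terms of an i.i.d. noise. It also holds for a *stochastic volatility model*, by which we mean that $(Z_i)$ is i.i.d. and independent of $(\sigma_i^2)$.

We put no bound on the density of $S_0$ or of $(S_0,S_m)$. This matters, because the bound on the density $f_S$ of $S_0$ assumed in [4] can only hold when $\nu=1$. Indeed,
$$f_S(x)=\frac1{(\nu-1)!}\int_x^1\big(\ln(y/x)\big)^{\nu-1}f(y)\,\frac{dy}{y},$$
which tends to infinity as $x\to0$ when $\nu\ge2$.

We write $\|\cdot\|$ for the norm of $\mathbb L^2([0,1])$ and $|\cdot|$ for the Euclidean norm. For a class $\mathcal P$ of models, set
$$\mathcal R_n(\mathcal P)=\inf_{\check f}\sup_{\mathcal P}\mathbb E\|\check f-f\|^2,$$
where the infimum is over all estimators based on $S_1,\dots,S_n$.

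The constants $c,C>0$ may depend on the wavelet basis and on the parameters of the class, but not on $n$, the resolution level or the model within the class. Rates are stated for $n$ large enough.

## 3 Wavelets and Besov Balls

Fix $s>0$ and $M>0$. We use an orthonormal wavelet basis on $[0,1]$ from [5], of class $\mathcal C^{\nu+1}$, with $N>s$ vanishing moments. Its scaling functions and wavelets are $\phi_{j,k}$ and $\psi_{j,k}$, for $j\ge\tau$ and $0\le k<2^j$. There is an integer $L$ such that each of these functions $u$ satisfies
$$\operatorname{supp}u\subset[(k-L)2^{-j},(k+L)2^{-j}],\qquad \|u^{(l)}\|_\infty\le L2^{j(l+1/2)}\quad(0\le l\le\nu+1). \tag{2}$$

The ball $B^s_{2,\infty}(M)$ consists of the functions $h$ with
$$\sup_{j\ge\tau}2^{2js}\sum_k\langle h,\psi_{j,k}\rangle^2\le M^2 .$$
All densities in this ball satisfy $\|f\|\le R$ for some constant $R$.

We use the following criterion. If $\|h\|\le A$ and $\|h^{(N)}\|\le AK^N$, then Bessel's inequality, Taylor's formula and the vanishing moments give
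$$\sum_k\langle h,\psi_{j,k}\rangle^2\le CA^2\min\{1,(K2^{-j})^{2N}\}.$$
Hence, for every constant $t$,
$$t+h\in B^s_{2,\infty}(CAK^s). \tag{3}$$

## 4 Estimators and result

### 4.1 Linear and median wavelet estimators

Following [3, 4], let $Th(x)=(xh(x))'$ and let $T_\nu$ be the $\nu$-th iterate of $T$. Since $\int_0^1Th(yu)\,du=h(y)$, we have
$$\mathbb E\,T_\nu h(yZ_0)=h(y),\qquad y\in(0,1]. \tag{4}$$
The linear estimator is
$$\hat f_j=\sum_{k=0}^{2^j-1}\hat c_{j,k}\phi_{j,k},\qquad \hat c_{j,k}=\frac1n\sum_{i=1}^nT_\nu\phi_{j,k}(S_i).$$

The median estimator $\tilde f_j$ uses the selection rule of [15] and [10]; see [13] for medians of means under strong mixing. Let $n'=\lfloor n/9\rfloor$. For $v=1,\dots,5$, let $\hat f^{(v)}$ be the linear estimator of level $j$ computed from the $S_i$ with $2(v-1)n'<i\le(2v-1)n'$. Let $d_v$ be the third smallest of the five numbers $\|\hat f^{(v)}-\hat f^{(v')}\|$, $1\le v'\le5$. Choose the first $v$ minimizing $d_v$, and let $\tilde f_j$ be the projection of $\hat f^{(v)}$ on $\{\|h\|\le R\}$.

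### 4.2 Result

Fix a smooth function $\chi$ with $\mathbf 1_{[0,1]}\le\chi\le\mathbf 1_{[-1,2]}$, and set $\chi_{j,k}(x)=2^{j/2}\chi(2^jx-k)$. We enlarge $L$ so that these functions satisfy (2).

Let $(u_k)_{0\le k<2^j}$ be either $(\phi_{j,k})_k$ or $(\chi_{j,k})_k$, and put $Y_i=(T_\nu u_k(S_i))_k$. Define
$$w_j(n)=\frac1{n^2}\max\ \mathbb E\Big|\sum_{i=1}^l(Y_i-\mathbb EY_i)\Big|^2,$$
where the maximum is over $l\le n$ and over the two families. By (4), for $f\in B^s_{2,\infty}(M)$,
$$\mathbb E\|\hat f_j-f\|^2\le w_j(n)+C2^{-2js}. \tag{5}$$

**Theorem 4.1.** *Consider (1) under (I), with $\|f\|\le R$. Let $\kappa\ge2\nu+1$ and $q_j=\lceil2^{j\kappa}\rceil$. Suppose that there are $\theta>1/\kappa$, $A>0$ and $j_1\ge\tau$ such that*
$$w_j(n)\le A\big(1+(q_j/n)^\theta w_j(q_j)\big)\qquad\text{for all } j\ge j_1,\ n\ge q_j. \tag{6}$$
*Then $\sup_{j\ge\tau}w_j(q_j)\le C$, where $C$ depends only on $\nu,R,L,\kappa,\theta,A$ and $j_1$.*

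Condition (6) will be checked using only the dependence at lags beyond $q_j$. The conclusion controls all shorter lags. Property (I) alone gives only $w_j(q_j)\le C2^j$.

## 5 Applications

Each class below consists of the models (1) that satisfy (I), $f\in B^s_{2,\infty}(M)$ and the stated condition. The constants $a>0$ and $C_0>0$ are fixed. We write $\mathcal F^-=\sigma(S_i,\ i\le0)$ and $\mathcal F_m^+=\sigma(S_i,\ i\ge m)$. "Level $x$" means $j=\lfloor\log_2x\rfloor$. The lower bounds in Propositions 5.2–5.4 use only stochastic volatility models.

### 5.1 Application to the strong mixing dependence

**Definition 5.1.** Let $\alpha_m=\sup|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$, over $E\in\mathcal F^-$ and $F\in\mathcal F_m^+$. The class $\mathcal P_\alpha(a)$ is defined by $\alpha_m\le C_0m^{-a}$ for all $m\ge1$.

Set
$$\varepsilon_n=\varphi_n+n^{-a}+n^{-\frac{2a}{1+a}\cdot\frac{2s}{2s+1}},\qquad \varepsilon_n^{\rm lin}=\varphi_n+n^{-\frac{2sa}{2s+1}}.$$

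**Proposition 5.1.** *Uniformly over $\mathcal P_\alpha(a)$:*

*(i) at level $\min\{n^{1/(2s+2\nu+1)},\,n^{2a/((1+a)(2s+1))}\}$, we have $\mathbb E\|\tilde f_j-f\|^2\le C\varepsilon_n$;*

*(ii) at level $\min\{n^{1/(2s+2\nu+1)},\,n^{a/(2s+1)}\}$, we have $\mathbb E\|\hat f_j-f\|^2\le C\varepsilon_n^{\rm lin}$.*

### 5.2 Application to the $\beta$-mixing dependence

**Definition 5.2.** Let $\beta_m=\frac12\sup\sum_{i,l}|\mathbb P(E_i\cap F_l)-\mathbb P(E_i)\mathbb P(F_l)|$, over finite partitions $(E_i)$ in $\mathcal F^-$ and $(F_l)$ in $\mathcal F_m^+$. The class $\mathcal P_\beta(a)$ is defined by $\beta_m\le C_0m^{-a}$ for all $m\ge1$. It is contained in $\mathcal P_\alpha(a)$.

**Proposition 5.2.** *For $\mathcal P=\mathcal P_\beta(a)$ and for $\mathcal P=\mathcal P_\alpha(a)$,*
$$\mathcal R_n(\mathcal P)\asymp\varepsilon_n,\qquad \inf_{j\ge\tau}\sup_{\mathcal P}\mathbb E\|\hat f_j-f\|^2\asymp\varepsilon_n^{\rm lin}.$$

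Comparing the three terms of $\varepsilon_n$ gives the first row of the table. The term $n^{-a}$ comes from a rare volatility regime that lasts for the whole sample. The third term comes from a regime that produces a spike in $f$ but is not visited during the sample.

The linear estimator is polynomially suboptimal exactly when $a<(2s+1)/(2s+2\nu+1)$. For example, when $s=\nu=1$, the rate $n^{-2/5}$ is attainable if and only if $a\ge3/7$, whereas $\hat f_j$ needs $a\ge3/5$.

### 5.3 Application to the PPQD

**Definition 5.3.** The sequence $(S_i)$ is PPQD if, for all $m\ge1$, $x$ and $y$,
$$\Delta_m(x,y)=\mathbb P(S_0>x,S_m>y)-\mathbb P(S_0>x)\mathbb P(S_m>y)\ge0.$$
The class $\mathcal P_+(a)$ is defined by PPQD together with $\mathrm{Cov}(S_0,S_m)\le C_0m^{-a}$ for all $m\ge1$.

**Proposition 5.3.** *Set*
$$K_n=\begin{cases}n^{1/(2s+2\nu+1)},& a\ge(2\nu+3)/(2\nu+1),\\ n^{1/(2s+(2\nu+3)/a)},&1<a<(2\nu+3)/(2\nu+1),\\ (n/\ln n)^{1/(2s+2\nu+3)},&a=1,\\ n^{a/(2s+2\nu+3)},&0<a<1.\end{cases}$$
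*Then $\mathcal R_n(\mathcal P_+(a))\asymp K_n^{-2s}$, and $\hat f_j$ at level $K_n$ attains this rate.*

The threshold is $5/3$ for $\nu=1$ and decreases to one as $\nu$ grows. For comparison, the condition that gives $\varphi_n$ in [4, Proposition 5.3] requires $a>4$.

### 5.4 Application to the $\rho$-mixing dependence

**Definition 5.4.** Let $\rho_m$ be the supremum of $|\mathrm{Corr}(U,V)|$ over $U\in\mathbb L^2(\mathcal F^-)$ and $V\in\mathbb L^2(\mathcal F_m^+)$. Given a sequence $r=(r_m)$ in $[0,1]$ that is nonincreasing and tends to zero, the class $\mathcal P_\rho(r)$ is defined by $\rho_m\le r_m$ for all $m\ge1$.

**Proposition 5.4.** *With $b=1/(2s+2\nu+1)$,*
$$c\,\varphi_n(1+r_n\ln n)^{2sb}\le\mathcal R_n(\mathcal P_\rho(r))\le C\varphi_n\exp\big(2r_{\lceil n^b\rceil}\ln n\big).$$
*The upper bound holds for $\hat f_j$ at level $n^b$. In particular, $\mathcal R_n(\mathcal P_\rho(r))\asymp\varphi_n$ if and only if $r_m=O(1/\ln m)$.*

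The condition $r_m=O(1/\ln m)$ is weaker than Ibragimov's classical condition $\sum_ir_{2^i}<\infty$ [11].

### 5.5 The role of the innovation property

Let $\mathcal P^0_\beta(a)$ and $\mathcal P^0_+(a)$ be the classes obtained when (I) is weakened, as in [4], to the independence of $Z_i$ and $\sigma_i^2$ for each $i$.

**Proposition 5.5.** *(i) If $s\ge1/2$ and $0<a<1$, then $\mathcal R_n(\mathcal P^0_\beta(a))\ge c\,\varphi_n^{2a/(1+a)}$.*

*(ii) If $1<a<3$, then $\mathcal R_n(\mathcal P^0_+(a))\ge c\,n^{-2s/(2s+2\nu+3/a)}$.*

Both bounds are polynomially larger than $\varphi_n$. Thus (I) cannot be dropped from Proposition 5.1 or Proposition 5.3.

**Conclusions and Perspectives.** With innovation noise, each of the four structures has an exact threshold for the i.i.d. rate. Two questions are left open. The bounds of Proposition 5.4 do not match when $r_m\ln m$ is unbounded. Also, our estimators require knowledge of $\nu$, of $s$ and, below the thresholds, of $a$.

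## 6 Proofs

In the proofs of upper bounds, $K=2^j$ and $(u_k)$ is either family of Section 4.2. Put $X_i=(u_k(\sigma_i^2))_k$ and $D_i=Y_i-X_i$. By (2), each point lies in at most $2L+1$ supports, so
$$|X_i|\le CK^{1/2},\qquad |Y_i|\le CK^{\nu+1/2}.$$
By (I) and (4), $\mathbb E(D_i\mid\mathcal G_i)=0$, and $D_i$ is $\mathcal G_{i+1}$-measurable. Burkholder's inequality in Hilbert space then gives, for any interval $I$ of at most $h$ integers,
$$\mathbb E\Big|\sum_{i\in I}D_i\Big|^4\le C(hK^{2\nu+1})^2. \tag{7}$$
For random vectors we write $\mathrm{Cov}(U,V)=\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle$.

**Proof of Theorem 4.1.** Let $n_{j,k}$ be the number of $i\le n$ such that $\sigma_i^2\in[k2^{-j},(k+1)2^{-j})$. Set
$$H_j(n)=2^jn^{-2}\,\mathbb E\sum_kn_{j,k}^2 .$$
The counts are nonnegative, so splitting a cell cannot increase the sum of their squares. Hence
$$H_j(n)\le2^j,\qquad H_{j+p}(n)\le2^pH_j(n). \tag{8}$$

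We now compare $H_j$ with $w_j$ in both directions. For $l\le n$, (2) gives
$$\Big|\sum_{i\le l}u_k(\sigma_i^2)\Big|\le L2^{j/2}\sum_{|k'-k|\le L}n_{j,k'}.$$
Thus $\mathbb E|\sum_{i\le l}X_i|^2\le Cn^2H_j(n)$. By (7) and $K^{2\nu+1}\le q_j$,
$$w_j(n)\le C\big(H_j(n)+q_j/n\big). \tag{9}$$

Conversely, take $u_k=\chi_{j,k}$. Then $\sum_{i\le n}u_k(\sigma_i^2)\ge2^{j/2}n_{j,k}$ and $|\mathbb EY_0|^2=\sum_k\langle f,\chi_{j,k}\rangle^2\le9R^2$. Writing $X_i=(Y_i-\mathbb EY_i)-D_i+\mathbb EY_0$, we get
$$H_j(n)\le\mathbb E\Big|\frac1n\sum_{i\le n}X_i\Big|^2\le C\big(w_j(n)+q_j/n+1\big). \tag{10}$$

Let $h_j=H_j(q_j)$. For $j\ge j_1$ and $p\ge1$, apply (8), (10), (6) and (9) in turn:
$$h_{j+p}\le2^pH_j(q_{j+p})\le C2^p\big(1+w_j(q_{j+p})\big)\le C2^p+C2^{p(1-\kappa\theta)}h_j .$$
Here $C$ does not depend on $p$. Since $\kappa\theta>1$, we can fix $p$ so that the coefficient of $h_j$ is at most $1/2$. As $h_j\le2^{j_1+p}$ for $j<j_1+p$, the sequence $(h_j)$ is bounded. Inequality (9) concludes the proof. $\square$

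**Proof of Proposition 5.1.** If $a\ge1$, replace $a$ by $(2s+1)/(2s+2\nu+1)$. This enlarges the class and changes neither the levels nor the orders of the bounds. So assume $a<1$.

We use the following inequality from [14, Lemma 2]. For random vectors $U,V$ in a Hilbert space,
$$|\mathrm{Cov}(U,V)|\le C\int_0^\alpha Q_U(t)Q_V(t)\,dt. \tag{11}$$
Here $C$ is universal, $\alpha$ is the strong mixing coefficient between $\sigma(U)$ and $\sigma(V)$, and $Q_U$ is the nonincreasing quantile function of $|U|$.

Let $Y_I=\sum_{i\in I}Y_i$ for an interval $I$ of at most $h$ integers. This vector depends only on the observations, and $|Y_I|\le ChK^{1/2}+|\sum_{i\in I}D_i|$. By (7) and the Cauchy–Schwarz inequality,
$$\int_0^\alpha Q_{Y_I}^2\le C\big(\alpha h^2K+\alpha^{1/2}hK^{2\nu+1}\big), \tag{12}$$
$$\int_0^\alpha Q_{Y_I}\le C\big(\alpha hK^{1/2}+(\alpha h)^{1/2}K^{\nu+1/2}\big). \tag{13}$$

*Step 1: the variance.* For each power of two $h$, cut $\{1,\dots,l\}$ into consecutive blocks of length $h$, the last one possibly shorter. For a pair $(t,t')$ with $|t-t'|\ge2$, consider the largest $h$ for which the blocks of $t$ and $t'$ are neither equal nor adjacent. This partitions such pairs into products $I\times I'$ of blocks whose indices differ by two or three. For each $h\le l$ there are at most $Cl/h$ products, and their two factors are at distance greater than $h$.

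The pairs with $|t-t'|\le1$ contribute at most $ClK^{2\nu+1}$ to the variance. By (11) and (12),
$$\mathbb E\Big|\sum_{i\le l}(Y_i-\mathbb EY_i)\Big|^2\le Cl\Big(K^{2\nu+1}+\sum_{h}\big(h^{1-a}K+h^{-a/2}K^{2\nu+1}\big)\Big),$$
where $h$ runs over the powers of two up to $l$. Therefore
$$w_j(n)\le C\big(K^{2\nu+1}/n+Kn^{-a}\big). \tag{14}$$
Together with (5), this proves (ii).

*Step 2: the first moment.* We use a classical conditioning argument, as in [8]. Let $q=\lceil n^{1/(1+a)}\rceil$ and cut $\{1,\dots,n\}$ into at most $2n/q$ blocks $I_1,I_2,\dots$ of length $q$, the last one possibly shorter. Set
$$V_i=Y_{I_i}-\mathbb EY_{I_i},\qquad V_i'=\mathbb E\big(V_i\mid S_t,\ t\le(i-2)q\big).$$
The vectors $V_i-V_i'$ are orthogonal when their indices differ by at least two. By (14),
$$\mathbb E\Big|\frac1n\sum_i(V_i-V_i')\Big|^2\le6\frac qn\,w_j(q)\le C\big(K^{2\nu+1}/n+Kn^{-2a/(1+a)}\big).$$

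Next, $\mathbb E|V_i'|=\mathrm{Cov}(V_i'/|V_i'|,Y_{I_i})$, with $0/0=0$. By (11) and (13),
$$\frac1n\sum_i\mathbb E|V_i'|\le C\big(q^{-a}K^{1/2}+q^{-(1+a)/2}K^{\nu+1/2}\big).$$
Adding the bias, we obtain
$$\mathbb E\|\hat f_j-f\|\le C\big(K^{-s}+K^{\nu+1/2}n^{-1/2}+K^{1/2}n^{-a/(1+a)}\big).$$
Apply this with $n'$ in place of $n$, at the level given in (i). It gives $\mathbb E\|\hat f^{(v)}-f\|\le\delta$ for each $v$, with $\delta=CK^{-s}$.

*Step 3: the median.* Suppose that three of the $\hat f^{(v)}$ are within $x$ of $f$. Then $\min_vd_v\le2x$. Two triples of indices in $\{1,\dots,5\}$ always intersect, so the selected estimator is within $3x$ of $f$. The projection does not increase this distance.

The five windows are at distance greater than $n'$ from each other. By Markov's inequality and the definition of $\alpha_{n'}$,
$$\mathbb P(\|\tilde f_j-f\|>3x)\le10\big(\min\{1,\delta/x\}^3+2\alpha_{n'}\big).$$
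Since $\|\tilde f_j-f\|\le2R$, integration yields $\mathbb E\|\tilde f_j-f\|^2\le C(\delta^2+n^{-a})\le C\varepsilon_n$. $\square$

**A construction for the lower bounds.** Let $Gh(x)=-xh'(x)$, with $\nu$-th iterate $G_\nu$, and let $g_0(x)=(-\ln x)^\nu/\nu!$. Multiplication by an independent uniform variable acts on densities by $f\mapsto\int_x^1f(y)\,dy/y$, and this map inverts $G$ on $\mathcal C_c^\infty(0,1)$. This has three consequences for $h\in\mathcal C_c^\infty(0,1)$.

- If $f=t+G_\nu h$ is a density, with $t$ constant, then $f_S=tg_0+h$.
- Integration by parts gives $\int G_\nu h=\int h$.
- If $h$ is supported in a subinterval of $[1/4,3/4]$ of length $1/K$, then $\|h'\|\ge K\|h\|$. Iterating,
$$\|G_\nu h\|\ge(K/4)^\nu\|h\|. \tag{15}$$

We also need a *completion* device. Suppose that a stationary sequence $(S_i)$ has the marginal law of $\sigma^2Z$, with $\sigma^2\sim f$ independent of $Z$. Given $(S_i)$, draw the pairs $(\sigma_i^2,Z_i)$ independently from the law of $(\sigma^2,Z)$ given $\sigma^2Z=S_i$. This produces a model (1) in which $Z_i$ is independent of $\sigma_i^2$.

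Fix a nonnegative $B\in\mathcal C_c^\infty(0,1)$ with $\int B=1$. Let $K$ be a multiple of four, and put $b_k(x)=B'(Kx-k)$ for $k\in\mathcal K=\{K/4,\dots,3K/4-1\}$. For $d\in\{0,\nu\}$ and a small constant $c_1>0$, set
$$\eta=c_1K^{-d},\qquad \mu=c_1K^{d-s-\nu},\qquad Q=K^{2d+1},$$
$$g(y\mid w)=g_0(y)+\eta\sum_{k\in\mathcal K}\sin(w_k)\,b_k(y),\qquad w\in\mathbb R^{\mathcal K}.$$
Since $g_0$ is bounded below on $[1/4,3/4]$, for small $c_1$ the function $g(\cdot\mid w)$ is a density and
$$\eta^2\int\frac{b_k(y)^2}{g(y\mid w)}\,dy\le\frac1Q\qquad\text{for all } k \text{ and } w. \tag{16}$$

Let $\lambda_l\ge0$ be weights indexed by the powers of two $l\le n$, whose sum $v$ is bounded by a constant. Define
$$\gamma(m)=\sum_l\lambda_l(1-|m|/l)_+,\qquad \Lambda=Q+\sum_ll\lambda_l .$$
Let $(\xi_{i,k})_{i\in\mathbb Z}$, $k\in\mathcal K$, be independent centred stationary Gaussian sequences with covariance $\gamma$. For $\omega\in\{0,1\}^{\mathcal K}$, put $W_{i,k}=\xi_{i,k}+\mu\omega_k$. Under $P_\omega$, conditionally on $W$, the $S_i$ are independent with densities $g(\cdot\mid W_i)$.

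**Lemma 6.1.** *For small $c_1$, each $P_\omega$ is the law of the observations in a model (1) with $Z_i$ independent of $\sigma_i^2$ and with density $f_\omega\in B^s_{2,\infty}(M)$. If $d=\nu$, it is a stochastic volatility model. If $K^{2(s+\nu-d)}\Lambda\ge n$, then*
$$\inf_{\check f}\max_\omega\mathbb E_\omega\|\check f-f_\omega\|^2\ge cK^{-2s}.$$

*Proof.* The marginal density of $S_i$ is $g_0+\epsilon\sum_k\omega_kb_k$, where $\epsilon=\eta e^{-v/2}\sin\mu\asymp K^{-s-\nu}$. Put
$$f_\omega=1+\epsilon\sum_k\omega_kG_\nu b_k.$$
We have $\|(G_\nu b_k)^{(l)}\|_\infty\le CK^{\nu+l}$ for $l\le N$, and the supports are disjoint. So, by (3), $f_\omega$ is a density in the ball when $c_1$ is small.

For $d=0$, use the completion device. For $d=\nu$, draw the $\sigma_i^2$ independently given $W$, with densities $1+\eta\sum_k\sin(W_{i,k})G_\nu b_k\ge1/2$, and multiply by independent i.i.d. noise.

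Now let $\omega$ and $\omega'$ differ only at $k$, with $\omega_k=1$. Let $\Sigma=(\gamma(i-i'))_{i,i'\le n}$ and $\Gamma=\Sigma+Q\,\mathrm{Id}$. Set $y=\mu\Gamma^{-1}\mathbf 1$, so that $\mu\mathbf 1=\Sigma y+Qy$.

Under $P_\omega$, let $W'$ be $(W_i)_{i\le n}$ with $Qy$ subtracted from its $k$-th column. That column then has law $\mathcal N(\Sigma y,\Sigma)$. Under $P_{\omega'}$, let $W'=(W_i)_{i\le n}$, whose $k$-th column has law $\mathcal N(0,\Sigma)$. The Kullback–Leibler divergence between the two laws of $W'$ is $y^{\top}\Sigma y/2$.

Given $W'$, the two densities of $S_i$ differ by at most $\eta Q|y_i||b_k|$. By (16), their $\chi^2$ divergence is at most $Qy_i^2$. The chain rule shows that the divergence between the laws of $(S_1,\dots,S_n)$ is at most
$$y^{\top}\Gamma y=\mu^2\,\mathbf 1^{\top}\Gamma^{-1}\mathbf 1 .$$

For $z\in\mathbb R^n$, extended by zero, and $l\le n$, the Cauchy–Schwarz inequality gives
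$$\sum_{i,i'}z_iz_{i'}\Big(1-\frac{|i-i'|}l\Big)_+=\frac1l\sum_{t\in\mathbb Z}\Big(\sum_{t<i\le t+l}z_i\Big)^2\ge\frac l{2n}\Big(\sum_iz_i\Big)^2 .$$
Thus $z^{\top}\Gamma z\ge\Lambda(\mathbf 1^{\top}z)^2/(2n)$, which means $\mathbf 1^{\top}\Gamma^{-1}\mathbf 1\le2n/\Lambda$. The divergence is therefore at most $2c_1^2$.

By (15), $\|f_\omega-f_{\omega'}\|^2\ge c\epsilon^2K^{2\nu-1}$. Assouad's lemma [17, Section 2.7.2] gives the lower bound $c|\mathcal K|\epsilon^2K^{2\nu-1}\ge cK^{-2s}$. $\square$

Taking $d=\nu$ and all $\lambda_l=0$ gives i.i.d. models and the lower bound $c\varphi_n$. This bound therefore holds for every class in Section 5.

**Proof of Proposition 5.2.** The upper bounds follow from Proposition 5.1. It suffices to prove the lower bounds for $\mathcal P_\beta(a)$.

Let $\ell\ge2$ and $p=c_2\ell^{-a}$, with $c_2$ small. Let $\Pi$ be a law on $[0,1]$ with $\Pi(\{0\})=1-p$. Consider the stationary Markov chain $(J_i)$ that, at each step, is redrawn from $\Pi$ with probability $1/\ell$ and otherwise stays put. Its $m$-step kernel is
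$$(1-1/\ell)^m\delta_x+\big(1-(1-1/\ell)^m\big)\Pi.$$
So its $\beta$-mixing coefficients are at most $2pe^{-m/\ell}\le C_0m^{-a}$. The same bound holds for $(S_i)$ whenever $S_i$ is a function of $J_i$ and of the $i$-th term of an independent i.i.d. sequence; see [1].

We use an elementary two-point bound. Suppose that two models, with densities $f$ and $f'$, have sample laws satisfying $P\ge tP'$ as measures, with $0<t\le1$. Then
$$\mathbb E_P\|\check f-f\|^2+\mathbb E_{P'}\|\check f-f'\|^2\ge\frac t2\|f-f'\|^2 . \tag{17}$$

For the next two bounds, take $\Pi=(1-p)\delta_0+p\delta_1$. Given $J$, draw the $\sigma_i^2$ independently, with density $1$ if $J_i=0$ and density $f_1$ if $J_i=1$. Multiply by independent i.i.d. noise. Then $f=1-p+pf_1$.

*The term $n^{-a}$.* Take $\ell=n$ and a fixed nonconstant density $f_1$ in the ball. The event $J_1=\dots=J_n=1$ has probability at least $p/4$. Apply (17) with $t=p/4$ and the i.i.d. model with $f'=f_1$. This gives $\mathcal R_n\ge cn^{-a}$.

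*The third term.* Take $\ell=n^{1/(1+a)}$ and
$$f_1(x)=KB(Kx-K/2),\qquad K=c_3p^{-1/(s+1/2)}.$$
By (3), $f$ lies in the ball when $c_3$ is small. The event $J_1=\dots=J_n=0$ has probability at least $1-p-np/\ell\ge1/2$. Apply (17) with $t=1/2$ and the i.i.d. model with $f'=1$. This gives
$$\mathcal R_n\ge cp^2(\|f_1\|^2-1)\ge cp^{4s/(2s+1)}.$$
Since $p=c_2n^{-a/(1+a)}$, this is the third term of $\varepsilon_n$.

*The linear estimator.* Fix $j$. The i.i.d. model with $f=1+c2^{-j(s+1/2)}\sum_k\psi_{j,k}$ belongs to the class for small $c$, and its squared bias is at least $c^22^{-2js}$.

Next take $\ell=n$ and $\Pi=(1-p)\delta_0+p\,\mathrm{Unif}[0,1]$. Let $\sigma_i^2=J_i$ if $J_i\ne0$, and let $\sigma_i^2$ be a fresh uniform variable otherwise. With independent i.i.d. noise, this is a model in the class with $f=1$.

With probability at least $p/4$, we have $J_1\ne0$ and no redraw up to time $n$. Given this event and $J_1=y$, the mean of $\hat c_{j,k}$ is $\phi_{j,k}(y)$. By Jensen's inequality, the MISE is at least
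$$\frac p4\int_0^1\sum_k\big(\phi_{j,k}(y)-\langle1,\phi_{j,k}\rangle\big)^2dy=\frac p4(2^j-1).$$
The maximal risk of $\hat f_j$ is thus at least $c(2^{-2js}+2^jn^{-a})\ge cn^{-2sa/(2s+1)}$. It is also at least $c\varphi_n$. $\square$

**Proof of Proposition 5.3.** *Upper bound.* As in [16], we use Hoeffding's identity
$$\mathrm{Cov}(h(S_0),h(S_m))=\iint h'(x)h'(y)\Delta_m(x,y)\,dx\,dy.$$
Apply it to $h=T_\nu u_k$, and sum over $k$ before bounding the derivatives. By (2),
$$\sum_k|(T_\nu u_k)'(x)(T_\nu u_k)'(y)|\le CK^{2\nu+3}.$$
Since $\Delta_m\ge0$ and $\iint\Delta_m=\mathrm{Cov}(S_0,S_m)$, we get $|\mathrm{Cov}(Y_0,Y_m)|\le CK^{2\nu+3}m^{-a}$.

Cut a sum of length at most $n$ into blocks of length $q\le n$. There are at most $6n/q$ ordered pairs of equal or adjacent blocks, and each contributes at most $q^2w_j(q)$. Hence
$$w_j(n)\le6\frac qn\,w_j(q)+C\frac{K^{2\nu+3}}n\sum_{q<m\le n}m^{-a}. \tag{18}$$

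If $a\le1$, take $q=1$ in (18) and use (5).

If $a>1$, take $\kappa=\max\{2\nu+1,(2\nu+3)/a\}$ and $q=q_j$. The last term of (18) is then at most $CK^{2\nu+3}q_j^{1-a}/n\le Cq_j/n$. So (6) holds with $\theta=1$, and Theorem 4.1 gives $w_j(q_j)\le C$. Substituting this into (18), we get $w_j(n)\le C2^{j\kappa}/n$ for $n\ge q_j$. Inequality (5) at level $K_n=n^{1/(2s+\kappa)}$ gives the result.

*Lower bound.* The first case follows from the i.i.d. bound. For the others we use Lemma 6.1. We keep $d\in\{0,\nu\}$ general for later use.

Let $q$ be the largest power of two with $q^a\le K^{2d+3}$. Set $\lambda_l=(q/l)^a$ for $q\le l\le n$, and $\lambda_l=0$ otherwise. Then $v\le C$ and $0\le\gamma(m)\le CK^{2d+3}m^{-a}$.

For $m\ge1$, conditional independence gives
$$\Delta_m(x,y)=\eta^2K^{-2}\sum_k\zeta_{k,m}B(Kx-k)B(Ky-k),$$
where
$$\zeta_{k,m}=\mathrm{Cov}(\sin W_{0,k},\sin W_{m,k})=e^{-v}\big(\cos^2(\mu\omega_k)\sinh\gamma(m)+\sin^2(\mu\omega_k)(\cosh\gamma(m)-1)\big).$$
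Since $0\le\gamma(m)\le v$, we have $0\le\zeta_{k,m}\le\gamma(m)$. So the sequence is PPQD, and for small $c_1$,
$$\mathrm{Cov}(S_0,S_m)\le\eta^2K^{-3}\gamma(m)\le C_0m^{-a}.$$

Now take $d=\nu$ and $K\asymp K_n$. In the three remaining cases, $n/q$ exceeds a positive power of $n$. Therefore
$$\Lambda\ge\begin{cases}cK^{(2\nu+3)/a},&a>1,\\ cK^{2\nu+3}\ln n,&a=1,\\ cK^{2\nu+3}n^{1-a},&a<1.\end{cases}$$
In each case $K^{2s}\Lambda\ge n$ when $K/K_n$ exceeds a large constant, and Lemma 6.1 applies. $\square$

**Proof of Proposition 5.4.** *Upper bound.* We use the doubling argument of [11]. Cut time into blocks of length $q$ and keep every second block. Let $V(l)$ be the second moment of the centred sum of the $Y_i$ over $l$ consecutive kept blocks.

Applying the definition of $\rho_q$ to each coordinate gives
$$V(2l)\le2(1+r_q)V(l)\le2^{1+2r_q}V(l).$$
The binary expansion of $l$ and Minkowski's inequality then give $V(l)\le Cl^{1+2r_q}V(1)$, with $C$ universal.

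Any partial sum splits into two such sums and one incomplete block. Thus
$$w_j(n)\le C(q/n)^{1-2r_q}w_j(q),\qquad n\ge q. \tag{19}$$
Take $\kappa=2\nu+1\ge3$, and choose $j_1$ with $r_{q_{j_1}}\le1/4$. Then (6) holds with $\theta=1/2$, so $w_j(q_j)\le C$ by Theorem 4.1.

At level $n^b$ we have $\lceil n^b\rceil\le q_j\le n\varphi_n$. The upper bound follows from (19) and (5).

*Lower bound.* We use Lemma 6.1 with $d=\nu$. Set $\lambda_l=r_nQ/(2\pi l)$ for $Q\le l\le n$, and $\lambda_l=0$ otherwise. Then $v\le1$ and $0\le\gamma(m)\le r_nQ/(\pi m)$ for $m\ge1$. Also $\gamma(m)=0$ for $m\ge n$, so $\rho_m=0$ for $m\ge n$. As $r$ is nonincreasing, it remains to show that $\rho_1\le r_n$.

Let $F_1$ and $F_2$ be bounded functions of finitely many $S_i$, with $i\le0$ and $i\ge1$ respectively. Write $\Phi_e(W)=\mathbb E(F_e\mid W)$ for $e=1,2$. These are trigonometric polynomials in the corresponding $W_{i,k}$. By conditional independence, $\mathrm{Cov}(F_1,F_2)=\mathrm{Cov}(\Phi_1(W),\Phi_2(W))$.

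Given $W$, the scores
$$\frac{\eta\cos(W_{i,k})\,b_k(S_i)}{g(S_i\mid W_i)}$$
are centred and orthogonal. By (16), their variances are at most $1/Q$. The partial derivatives of $\Phi_e$ are the conditional covariances of $F_e$ with these scores. Bessel's inequality therefore gives
$$Q\,\mathbb E|\nabla\Phi_e(W)|^2\le\mathrm{Var}(F_e). \tag{20}$$

We now use the Gaussian covariance identity [9]:
$$\mathrm{Cov}(\Phi_1(W),\Phi_2(W))=\int_0^1\mathbb E\sum_k\sum_{i\le0<i'}\gamma(i'-i)\,\partial_{i,k}\Phi_1(W)\,\partial_{i',k}\Phi_2(W^{(t)})\,dt.$$
Here $W^{(t)}$ is a copy of $W$, jointly Gaussian with it, whose cross-covariance with $W$ is $t$ times the covariance of $W$.

By Hilbert's inequality, the matrix $(1/(i'-i))_{i\le0<i'}$ has norm at most $\pi$. Together with (20), this gives
$$|\mathrm{Cov}(F_1,F_2)|\le r_nQ\big(\mathbb E|\nabla\Phi_1|^2\,\mathbb E|\nabla\Phi_2|^2\big)^{1/2}\le r_n\big(\mathrm{Var}F_1\,\mathrm{Var}F_2\big)^{1/2}.$$
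Such functions are dense in $\mathbb L^2(\mathcal F^-)$ and $\mathbb L^2(\mathcal F_1^+)$, so $\rho_1\le r_n$.

Finally, take $K\asymp(n/(1+r_n\ln n))^b$. Then $n/Q$ exceeds a positive power of $n$, so $\Lambda\ge cK^{2\nu+1}(1+r_n\ln n)$. With a large enough constant in the choice of $K$, we have $K^{2s}\Lambda\ge n$, and Lemma 6.1 gives the lower bound. The last assertion follows from the two bounds. $\square$

**Proof of Proposition 5.5.** (i) Use the two-state chain from the proof of Proposition 5.2, with $\ell=n^{1/(1+a)}$. Let
$$f_1(x)=KB(Kx-K/2),\qquad K=c_3p^{-1/(s+\nu+1/2)}.$$
Given $J$, draw the $S_i$ themselves independently, with density $g_0$ if $J_i=0$ and density $f_1$ if $J_i=1$. Their marginal density corresponds to $f=1-p+pG_\nu f_1$.

Since $s\ge1/2$, we have $p\|G_\nu f_1\|_\infty\le CpK^{\nu+1}\le CpK^{s+\nu+1/2}$. With (3), this shows that $f$ is a density in the ball when $c_3$ is small. The completion device gives a model in $\mathcal P_\beta^0(a)$.

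Apply (17) with $t=1/2$ and the i.i.d. model with $f'=1$. By (15), the minimax risk is at least
$$cp^2K^{2\nu+1}\asymp\varphi_n^{2a/(1+a)}.$$

(ii) Use the construction in the proof of Proposition 5.3 with $d=0$ and $K\asymp n^{1/(2s+2\nu+3/a)}$. Then $\Lambda\ge cK^{3/a}$, so $K^{2(s+\nu)}\Lambda\ge n$ for a suitable constant in the choice of $K$. Lemma 6.1 gives the bound. $\square$
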